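# The exact approximability of the global stability threshold of the free recall dynamics of working memory

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how well global stability can be tested in the free recall model of working memory, a network of $n$ hypercolumns with $m$ minicolumns each. The weights are symmetric with constant row sums in each block, and $m$ and the adaptation parameters are fixed. As rational weights are scaled up, global stability is first lost when their leading eigenvalue lies between two constants: the best universal bound $\mu_G$ and the value $\mu_L$ of linear instability. We prove that whenever $\mu_G<\mu_L$, it is NP-hard to tell networks arbitrarily near one end of this interval from networks arbitrarily near the other. Thus, unless P = NP, the leading eigenvalue alone gives the best worst-case approximation of the stability threshold available in polynomial time. For $m\ge3$ this also holds for Hebbian weights, with repeated patterns allowed. The two constants coincide for $m=2$ and differ for every $m\ge7$. For fixed adaptation parameters their ratio is asymptotic to $m/\log m$.

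**Key Words:** Working memory, Free recall, Global asymptotic stability, Hebbian learning, Hardness of approximation

## 1 Introduction

Working memory keeps a few items available for a short time, and free recall is the return of those items without a cue. Lansner et al. [1] modelled it by a network of hypercolumns, each formed by $m$ competing minicolumns that tire through adaptation. If every trajectory tends to the state in which all minicolumns are equally active, the network has no lasting recall. A test for global asymptotic stability (GAS) of this state can therefore be used to reject a weight matrix, or the learning rule that produced it.

Villani et al. [2] analyzed the case $m=2$ with homogeneous coupling. Li, Liu, Liu and Hu [3] treated general $m$ and symmetric weights with constant block row sums. Let $\alpha$ and $g$ be the rate and gain of adaptation. They located a Hopf bifurcation where the leading eigenvalue $\mu_1$ of the weights equals $m(1+\alpha)$. They also proved GAS when all eigenvalues are below $2(1+\alpha)$ and $g$ is large enough. For softmax networks without adaptation, Wang [4] recently gave a spectral criterion with the constant 2, which is sharp for two alternatives.

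The two conditions of [3] differ by a factor $m/2$. One may try to narrow this gap with a better constant. One may also use more of the matrix than its leading eigenvalue, for example by searching numerically for a Lyapunov function.

In this paper we show that, in the worst case, the second approach adds nothing to the first. Let $\mu_G$ be the best constant in the eigenvalue test for rational weights, and let $\mu_L$ be the value at which the linearization loses stability. If $\mu_G<\mu_L$, then for every small $\varepsilon>0$ it is NP-hard to distinguish networks that lose GAS by $\mu_1=\mu_G+\varepsilon$ from networks that keep it up to $\mu_1=\mu_L-\varepsilon$. The proof does not need the value of $\mu_G$, because it turns any network that loses stability early into a reduction. For $m\ge3$, the hard networks can be generated by the learning rule of [3]. For $m\ge7$, deciding GAS is coNP-hard for every $\alpha\in(0,1)$ and $g>0$.

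Stability is known to be NP-hard for cubic vector fields [5] and undecidable for discrete-time saturated linear systems [6]. Robust stability margins are also hard to approximate [7]. Those results do not cover symmetric softmax networks, and they do not give an optimal approximation factor for them. Our result is closer in spirit to the computational thresholds for spin systems of Sly [8] and of Galanis, Kalavasis and Kandiros [9]. The idea of turning an arbitrary gap example into a hardness proof is due to Raghavendra [10], who reduced from Unique Games. We start from Smooth Label Cover and encode it by linear constraints, as in [11, 12]. We also use ideas from the hardness of quadratic maximization over polytopes [14, 15] and a lifting of Sherali–Adams type [16].

The main difficulty is to prove that, in the networks built from unsatisfiable formulas, every trajectory converges almost up to the linear threshold. We must exclude activity confined to a few hypercolumns, as well as desynchronized and chaotic activity. We do this with a fourth-moment inequality for invariant measures.

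Section 2 defines the model and the thresholds. Section 3 proves the results, with two proofs deferred to the appendices. Section 4 gives numerical values, and Section 5 concludes.

## 2 Problem formulation

Fix $m\ge2$, $\alpha\in(0,1)$ and $g>0$; the gain $g$ is written $\bar g_a$ in [3]. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\cdot\|$ for the operator norm. The free recall model is

$$\dot s=Wo-s-a,\qquad \dot a=go-\alpha a,\qquad o_{ij}=\frac{e^{s_{ij}}}{\sum_{l=1}^m e^{s_{il}}}. \tag{1}$$

Here $s_{ij}$, $a_{ij}$ and $o_{ij}$ are the state, adaptation and output of minicolumn $j$ in hypercolumn $i$. The matrix $W$ has $n\times n$ blocks $W_{ik}$ of size $m\times m$.

**Assumption 1.** $W$ is symmetric and $W_{ii}=0$ for all $i$.

**Assumption 2.** All rows of a given block $W_{ik}$ have the same sum.

These are the hypotheses of [3], whose Assumption 3 follows from them. Let $H\subset\mathbb R^m$ be the space of vectors with sum zero, and let $\Pi$ be the orthogonal projection onto $H$. Then $W$ preserves $H^n$.

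System (1) has an equilibrium with all outputs equal to $1/m$, which we move to the origin. The block sums of $s$ and $a$ then decay exponentially and do not affect $o$. It therefore suffices to study

$$\dot s=Wy-s-a,\qquad \dot a=gy-\alpha a,\qquad y=\bar f(s):=o-\tfrac1m\mathbf 1 \tag{2}$$

on $H^n\times H^n$. We say that $W$ *is GAS* if the origin of (2) is globally asymptotically stable. We also write $\bar f$ for the corresponding map on a single hypercolumn.

Let $\mu_1(W)$ be the largest eigenvalue of $W$ on $H^n$. The trace there is zero, so $\mu_1(W)>0$ unless $W$ vanishes on $H^n$. We call $W$ *admissible* if Assumptions 1–2 hold and $\mu_1(W)>0$.

Along an eigenvector with eigenvalue $\mu$, the linearization of (2) has trace $\mu/m-1-\alpha$ and determinant $\alpha+(g-\alpha\mu)/m$. Put

$$\mu_L=m+\min\{m\alpha,\ g/\alpha\}.$$

The origin is locally exponentially stable if $\mu_1<\mu_L$ and unstable if $\mu_1>\mu_L$. For $g>m\alpha^2$, the number $\mu_L$ is the Hopf value $m(1+\alpha)$.

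**Definition 1.** For admissible $W$, let $W^{[\mu]}=\mu W/\mu_1(W)$. The *global stability threshold* of $W$ is

$$\mu_c(W)=\inf\{\mu>0:\ W^{[\mu]}\text{ is not GAS}\}.$$

Let $\mu_G$ be the infimum of $\mu_c(W)$ over rational admissible matrices of all sizes.

Thus $\mu_G\le\mu_c(W)\le\mu_L$ for rational $W$. We ask whether an efficient algorithm can say more.

**Learning rule 1** ([3], for $m\ge3$). A pattern $z\in\{1,\dots,m\}^n$ adds

$$\frac{m\,e_{z_i}e_{z_k}^T-e_{z_i}\mathbf 1^T-\mathbf 1e_{z_k}^T}{m-2}$$

to each block $(i,k)$ with $i\ne k$, where $e_j$ is the $j$th unit vector. The sum over a list of patterns is then scaled to the desired $\mu_1$. We allow repetitions in the list.

## 3 Analysis of the dynamical system

An *average* $\langle\cdot\rangle$ means integration against a compactly supported invariant probability measure of (2). Every smooth function $U$ of the state satisfies $\langle\dot U\rangle=0$. Every point of the support lies on a solution that is bounded on all of $\mathbb R$. Put $r=a/g$, so that $y=\dot r+\alpha r$, and write

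$$E=\langle|y|^2\rangle,\quad E_4=\langle\|y\|_4^4\rangle,\quad A_0=\langle|r|^2\rangle,\quad A_1=\langle|\dot r|^2\rangle.$$

**Lemma 1.** *If $\mu_1(W)<\mu_L$ and $E=0$ for every average, then $W$ is GAS.*

Proof: Solutions are bounded in forward time because $y$ is bounded. By the Krylov–Bogolyubov theorem, each $\omega$-limit set carries an invariant probability measure. On its support $y=0$, hence $s=0$, and then $a=0$ by invariance. So every solution enters the basin of the origin, which is locally exponentially stable. ∎

Let $\Phi(\sigma)=\log\sum_j e^{\sigma_j}$ for $\sigma\in H$. On $H$ this function is coercive, has gradient $\bar f$ and has a positive definite Hessian. The next identities are of Popov type.

**Lemma 2.** *Every average satisfies*

$$\langle y^TWy\rangle=\langle s^Ty\rangle+g\alpha A_0,\qquad \Big\langle\sum_{i,j}\frac{\dot y_{ij}^2}{o_{ij}}\Big\rangle=gA_1. \tag{3}$$

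*For $c>\alpha^2$ and $\phi=\alpha y-cr$, it also satisfies*

$$\langle2\dot y^T\phi-|\phi|^2\rangle=cA_1+(c-\alpha^2)(E-cA_0). \tag{4}$$

Proof: Since $\langle r^T\dot r\rangle=0$, we have

$$E=A_1+\alpha^2A_0,\qquad\langle y^Tr\rangle=\alpha A_0,\qquad\langle\dot y^Tr\rangle=-\langle y^T\dot r\rangle=-A_1.$$

Also $y^T\dot s=\frac d{dt}\sum_i\Phi(s_i)$, so $\langle y^T\dot s\rangle=\langle\dot y^Ts\rangle=0$. Symmetry of $W$ gives $\langle\dot y^TWy\rangle=0$.

Multiply $\dot s+s+gr=Wy$ by $y^T$ and by $\dot y^T$, and average. This gives (3), because $\dot y^T\dot s=\sum\dot y_{ij}^2/o_{ij}$. Finally, $\langle\dot y^T\phi\rangle=cA_1$ and $\langle|\phi|^2\rangle=\alpha^2A_1+(c-\alpha^2)^2A_0$, which gives (4). ∎

### 3.1 Threshold analysis

We first estimate the interval $[\mu_G,\mu_L]$. Define

$$\chi(t)=t\Big(1+\frac m{e^t-1}\Big),\qquad \beta_m=\inf_{t>0}\chi(t).$$

Up to normalization, $\beta_m$ is the spinodal point of the mean-field Potts model [17].

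We have $\chi(t)\ge t\coth(t/2)\ge2$ and $\chi(t)=m+(1-m/2)t+O(t^2)$. Hence $\beta_2=2$, and $2\le\beta_m<m$ for $m\ge3$. Since $t/(e^t-1)$ decreases, $\chi(t)\ge\log m$ for all $t$. Taking $t=\log(1+m\log m)$ then shows that $\beta_m\sim\log m$.

Direct calculation gives

$$\sigma=\chi(t)\bar f(\sigma)\qquad\text{for }\sigma=t\,\Pi e_1,\ t>0. \tag{5}$$

**Lemma 3.** *$\sigma^T\bar f(\sigma)\ge\beta_m|\bar f(\sigma)|^2$ for all $\sigma\in H$.*

Proof: The difference of the two sides is $\sum_j\psi(o_j)$, where

$$\psi(x)=(x-1/m)\log x-\beta_m(x-1/m)^2.$$

It tends to infinity at the boundary of the simplex, so it has an interior minimum. There all the numbers $\psi'(o_j)$ agree.

The function $\psi''(x)=1/x+1/(mx^2)-2\beta_m$ is strictly decreasing. Hence the $o_j$ take at most two values. If they take two, then $\psi''<0$ at the larger one, which can therefore occur only once at a minimum. So the minimizer is $\sigma=0$ or, up to a permutation, has the form in (5). In both cases the difference is nonnegative. ∎

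Let $W_*=\begin{bmatrix}0&I_m\\ I_m&0\end{bmatrix}$, so that $\mu_1(W_*)=1$. For the weights $\mu W_*$, the subspace on which the two hypercolumns agree is invariant. It carries the system

$$\dot s=\mu y-s-a,\qquad\dot a=gy-\alpha a,\qquad (s,a)\in H\times H. \tag{6}$$

**Proposition 1.** *An admissible $W$ is GAS if $\mu_1(W)<\beta_m+\min\{2\alpha,g/\alpha\}$. Moreover,*

$$\beta_m+\min\{2\alpha,g/\alpha\}\le\mu_G\le\beta_m+g/\alpha.$$

Proof: In each hypercolumn, the Cauchy–Schwarz inequality and $\dot y_i\in H$ give

$$\sum_j\dot y_{ij}^2/o_{ij}\ge\|\dot y_i\|_1^2\ge2|\dot y_i|^2.$$

By (3) and (4), $gA_1\ge2cA_1+2(c-\alpha^2)(E-cA_0)$. Thus $E\le cA_0$ for every $c>\max\{g/2,\alpha^2\}$. By (3) and Lemma 3,

$$\mu_1E\ge\big(\beta_m+\min\{2\alpha,g/\alpha\}\big)E.$$

The constant on the right is at most $\mu_L$, so Lemma 1 gives the first claim. By (5), system (6) has a nonzero equilibrium whenever $\mu=\chi(t)+g/\alpha$. This gives the upper bound. ∎

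**Remark 1.** For $m=2$ we obtain $\mu_G=\mu_L$. For $g\le2\alpha^2$ we obtain $\mu_G=\beta_m+g/\alpha$. For fixed $\alpha$ and $g$, the ratio $\mu_L/\mu_G$ is asymptotic to $m/\log m$.

For large $g$ we use periodic solutions instead of equilibria. We need the equivariant Hopf theorem.

**Theorem 1** ([18]). *Let a finite group $G$ act absolutely irreducibly on $H$. Consider a smooth one-parameter family of $G$-equivariant vector fields on $H\times H$ that vanish at the origin. Suppose the eigenvalues there cross the imaginary axis at $\pm\mathrm i\omega_0\neq0$ with nonzero speed. Let $\Sigma\subset G\times S^1$ be an isotropy subgroup whose fixed space in $H\otimes\mathbb C$ is a complex line. Then a continuous branch of nonconstant periodic solutions with spatio-temporal symmetry $\Sigma$ issues from the origin, with frequency tending to $\omega_0$.*

Put $g_m=\alpha\big(m(1+\alpha)-\beta_m\big)$.

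**Proposition 2.** *Suppose that $m\ge7$, or that $m\ge3$ and $g<g_m$. Then $\mu W_*$ is not GAS for some rational $\mu\in(0,\mu_L)$. In particular, $\mu_G<\mu_L$.*

Proof: If $m\ge3$ and $g<g_m$, then $\beta_m+g/\alpha<\mu_L$. The equilibria found above therefore exist for an interval of values $\mu<\mu_L$. Otherwise $m\ge7$ and $g\ge g_m>m\alpha^2$. Appendix A shows that (6) then has nonconstant periodic solutions for an interval of values $\mu<\mu_L$. ∎

### 3.2 Fourth-moment analysis

The constants in the next two lemmas do not depend on $n$ or $W$. The first lemma shows that activity persisting below $\mu_L$ must have a substantial fourth moment.

**Lemma 4.** *For every $\varepsilon>0$ there is $C_1=C_1(m,\alpha,g,\varepsilon)>0$ such that every average satisfies*

$$\langle y^TWy\rangle\ge(\mu_L-\varepsilon/2)E-C_1E_4.$$

Proof: For $x>-1$ we have $x\log(1+x)\ge x^2-x^3/2$. Therefore

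$$\langle s^Ty\rangle=\Big\langle\sum y_{ij}\log(1+my_{ij})\Big\rangle\ge mE-\frac{m^2}2\sqrt{EE_4}. \tag{7}$$

Choose $c>\max\{g/m,\alpha^2\}$ with $m+g\alpha/c\ge\mu_L-\varepsilon/4$, and take $\phi$ from Lemma 2. In each coordinate,

$$\dot y^2/o\ge2m\dot y\phi-m^2o\phi^2=m(2\dot y\phi-\phi^2)-m^2y\phi^2.$$

Sum, average, and use (3), (4) and $mc\ge g$. This gives

$$cA_0\ge E-\frac m{c-\alpha^2}\Big\langle\sum y_{ij}\phi_{ij}^2\Big\rangle. \tag{8}$$

Averaging the derivative of $r_{ij}^4$ gives $\alpha\langle r_{ij}^4\rangle=\langle r_{ij}^3y_{ij}\rangle$. By Hölder's inequality, $\langle\|r\|_4^4\rangle\le\alpha^{-4}E_4$. So the last average in (8) is at most $(\alpha+c/\alpha)^2\sqrt{EE_4}$.

Substituting (7) and (8) into (3), we obtain

$$\langle y^TWy\rangle\ge(\mu_L-\varepsilon/4)E-C\sqrt{EE_4},$$

with $C=C(m,\alpha,g,\varepsilon)$. Take $C_1=C^2/\varepsilon$. ∎

Since the model forbids self-connections, our construction will use groups of hypercolumns that share an input. We cannot assume that the members of a group synchronize. The next lemma controls their fourth moments by that of their mean.

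**Lemma 5.** *There is $C_2=C_2(m,\alpha,g)>0$ with the following property. Suppose that hypercolumns $k=1,\dots,L$ satisfy $(Wy)_k=u(y)+\eta y_k$, where $u$ does not depend on $k$ and $\eta\in[0,1]$ is constant. Let $\mathbb M$ denote the mean over $k$, and put $\hat y=\mathbb My_k$. Then every average satisfies*

$$\langle\mathbb M\|y_k\|_4^4\rangle\le C_2\langle\|\hat y\|_4^4\rangle.$$

Proof: Let $x\in H$ be the unique minimizer of $\mathbb M\Phi(s_k-x)$. It is a smooth function of the state by the implicit function theorem. Put

$$\sigma_k=s_k-x,\quad q_k=\bar f(\sigma_k),\quad d_k=y_k-q_k-\hat y,\quad\tilde a_k=a_k-\mathbb Ma_k.$$

Then $\mathbb Mq_k=\mathbb Md_k=0$.

*Step 1.* Let $U=\mathbb M\big[\Phi(\sigma_k)+|\tilde a_k|^2/(2g)\big]$. Terms common to all $k$ drop out of its derivative, and

$$\dot U=\mathbb M\Big[\eta|q_k|^2+\eta q_k^Td_k-q_k^T\sigma_k+\tilde a_k^Td_k-\frac\alpha g|\tilde a_k|^2\Big].$$

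By Lemma 3, $q_k^T\sigma_k\ge2|q_k|^2$. Hence $2\dot U\le\Gamma\,\mathbb M|d_k|^2-\mathbb M|q_k|^2$, where $\Gamma=1+g/(2\alpha)$. Thus

$$\langle\mathbb M|q_k|^2\rangle\le\Gamma\langle\mathbb M|d_k|^2\rangle. \tag{9}$$

*Step 2.* We work on the support of the measure. Variation of constants along a bounded entire solution gives

$$\|a_k-a_l\|_\infty\le g/\alpha,\qquad\|s_k-s_l\|_\infty\le R_0:=1+g/\alpha.$$

So corresponding coordinates of the softmax vectors of $\sigma_k$ and $\sigma_l$ differ by a factor of at most $e^{2R_0}$. These vectors have mean $\mathbf 1/m$, so all their coordinates are at least $e^{-2R_0}/m$. Hence the $\sigma_k$ lie in a compact subset of $H$ that depends only on $m$ and $R_0$.

On the unit neighborhood of that set, the Hessian of $\Phi$ is bounded below by some $c_*>0$. Therefore

$$x^T\hat y=\mathbb M\,x^T\big(\bar f(\sigma_k+x)-\bar f(\sigma_k)\big)\ge c_*|x|\min\{|x|,1\},$$

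and so $|\hat y|\ge c_*\min\{|x|,1\}$.

*Step 3.* On the closed simplex define

$$G_x(o)_j=\frac{o_je^{x_j}}{\sum_lo_le^{x_l}}-o_j.$$

This map is smooth in $(x,o)$ and vanishes for $x=0$. Its Lipschitz constant $\ell(x)$ on the simplex therefore tends to zero with $x$.

We have $y_k-q_k=G_x(\mathbf 1/m+q_k)$, and $\mathbb M|d_k|^2$ is the variance of these vectors. Comparing them with $G_x(\mathbf 1/m)$ and with $0$ gives

$$\mathbb M|d_k|^2\le\min\{\ell(x)^2\,\mathbb M|q_k|^2,\ 2\}.$$

By Step 2 there is $\delta=\delta(m,\alpha,g)>0$ such that $\ell(x)^2\le1/(2\Gamma)$ whenever $|\hat y|\le\delta$. So, on the whole support,

$$\mathbb M|d_k|^2\le\frac{\mathbb M|q_k|^2}{2\Gamma}+\frac{2|\hat y|^4}{\delta^4}.$$

Together with (9), this gives $\langle\mathbb M|d_k|^2\rangle\le4\delta^{-4}\langle|\hat y|^4\rangle$. Since $y_k-\hat y=q_k+d_k$, it follows that

$$\langle\mathbb M|y_k-\hat y|^2\rangle\le8(1+\Gamma)\delta^{-4}\langle|\hat y|^4\rangle.$$

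Finally, $\|y_k\|_4^4\le8\|\hat y\|_4^4+8|y_k-\hat y|^2$ and $|\hat y|^4\le m\|\hat y\|_4^4$. ∎

### 3.3 Complexity analysis

Write $[R]=\{1,\dots,R\}$. An instance of Smooth Label Cover consists of a regular graph $(V,\mathcal E)$ and a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:V\to[R]$ satisfies $e=\{v,w\}$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$.

**Theorem 2** ([12, 13]; see [11, Theorem 2.1]). *For every $\tau>0$ there are constants $R,R'$ and a polynomial-time map from Boolean formulas to such instances, with the following properties.*

1. *If the formula is satisfiable, some labeling satisfies every edge.*
2. *Otherwise, every labeling satisfies at most a fraction $\tau$ of the edges.*
3. *For each vertex $v$ and labels $i\ne j$, at most a fraction $\tau$ of the edges $e\ni v$ have $\pi_{ev}(i)=\pi_{ev}(j)$.*

Appendix B derives the following lemma from Theorem 2.

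**Lemma 6.** *For every $\rho>0$ there are a constant $K$ and a polynomial-time map from Boolean formulas to singular, positive semidefinite, rational $N\times N$ matrices $B$ with $\|B\|\le K$. The entries have a polynomially bounded common denominator, and:*

*(i) if the formula is satisfiable, then $Bx=0$ for some nonzero $x\in\{0,1\}^N$;*

*(ii) otherwise, $\|x\|_4^4\le\rho|x|^2+x^TBx$ for all $x\in[-1,1]^N$.*

We can now prove the main result.

**Theorem 3.** *Fix $m\ge2$, $\alpha\in(0,1)$, $g>0$ and $\varepsilon>0$. Let $W_0$ be any rational admissible matrix, scaled so that $1\le\mu_1(W_0)\le2$. There is a polynomial-time map from Boolean formulas to rational admissible matrices $W$ such that $\mu_1(W)=\mu_1(W_0)$, the norm $\|W\|$ is bounded independently of the formula, and:*

*(A) if the formula is satisfiable, then for every $\mu>0$ the system with weights $W^{[\mu]}$ contains the system with weights $W_0^{[\mu]}$ on an invariant subspace, so that $\mu_c(W)\le\mu_c(W_0)$;*

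*(B) otherwise, $W^{[\mu]}$ is GAS for all $0<\mu\le\mu_L-\varepsilon$.*

Proof: Let $W_0$ have $n_0$ hypercolumns, and put $\mu_0=\mu_1(W_0)$. Choose an integer $\lambda\ge C_1C_2$. Apply Lemma 6 with $\rho=\varepsilon/(4\lambda)$, and choose an integer $L\ge2+\lambda K\mu_L$. None of these constants depends on the formula.

*Construction.* Index the hypercolumns by $(p,k,i)\in[N]\times[L]\times[n_0]$. Let $P$ be the $L\times L$ matrix with all entries $1/L$, and let $B_{\rm d}$ be the diagonal part of $B$. With $I=I_{mn_0}$, define

$$W=I_N\otimes P\otimes W_0-\lambda\,B\otimes P\otimes I+\frac\lambda{L-1}\,B_{\rm d}\otimes(I_L-P)\otimes I. \tag{10}$$

The diagonal blocks of the last two terms cancel. Every block of $W$ is a combination of a block of $W_0$ and $I_m$. Thus Assumptions 1–2 hold, and $\|W\|\le\|W_0\|+2\lambda K$.

For $y\in H^{NLn_0}$, put $\hat y_{p,i}=\frac1L\sum_ky_{p,k,i}$. The first two terms of (10) act only on these means, and the third acts only on the deviations from them. Since $\lambda K/(L-1)\le1\le\mu_0$,

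$$y^TWy\le\mu_0|y|^2-\lambda L\,\hat y^T(B\otimes I)\hat y. \tag{11}$$

If $Bx=0$, then for every $u$

$$W(x\otimes\mathbf 1_L\otimes u)=x\otimes\mathbf 1_L\otimes W_0u. \tag{12}$$

Since $B$ is singular, (11) and (12) give $\mu_1(W)=\mu_0$.

*Proof of (A).* Take $x$ from Lemma 6(i). Its entries are $0$ or $1$, and $\bar f(0)=0$. Hence

$$\bar f(x\otimes\mathbf 1_L\otimes s)=x\otimes\mathbf 1_L\otimes\bar f(s).$$

By (12), the injective linear map $(s,a)\mapsto(x\otimes\mathbf 1_L\otimes s,\ x\otimes\mathbf 1_L\otimes a)$ carries solutions for $W_0^{[\mu]}$ to solutions for $W^{[\mu]}$.

*Proof of (B).* Proposition 1 covers $\mu<2$. So let $2\le\mu\le\mu_L-\varepsilon$. Then $W^{[\mu]}=\kappa W$ with $\kappa=\mu/\mu_0\in[1,\mu_L]$. Take any average for this system, and put

$$Z=L\langle\hat y^T(B\otimes I)\hat y\rangle\ge0.$$

For fixed $(p,i)$, the $L$ hypercolumns $(p,k,i)$ satisfy the hypothesis of Lemma 5 with $\eta=\kappa\lambda B_{pp}/(L-1)\in[0,1]$. For fixed $(i,j)$, the $j$th coordinates of the vectors $\hat y_{p,i}$ form a point of $[-1,1]^N$, to which Lemma 6(ii) applies. Using also $L|\hat y|^2\le|y|^2$, we get

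$$E_4\le C_2L\langle\|\hat y\|_4^4\rangle\le C_2(\rho E+Z).$$

Lemma 4 and (11) now give

$$(\mu_L-\varepsilon/2)E-\lambda(\rho E+Z)\le\langle y^T\kappa Wy\rangle\le(\mu_L-\varepsilon)E-\lambda Z.$$

Since $\lambda\rho=\varepsilon/4$, this forces $E=0$. Lemma 1 completes the proof. ∎

These networks can also be learned from patterns.

**Lemma 7.** *Let $m\ge3$ and let $W$ be an admissible integer matrix. One can compute a list of patterns for which Learning rule 1 gives a positive multiple of $W$ on $H^n$. The time is polynomial in $n$ and in the largest absolute value of an entry.*

Proof: On $H$, the block added by a pattern acts as $\frac m{m-2}\Pi e_{z_i}e_{z_k}^T\Pi$. Choose distinct nonzero vectors $c_1,\dots,c_n\in\{0,1\}^d$, where $d=\lceil\log_2(n+1)\rceil$. Any two of them have a $2\times2$ minor equal to $\pm1$. So, as $\theta$ runs through $\mathbb Z_m^d$, any two of the residues $c_l^T\theta$ are equidistributed on $\mathbb Z_m^2$.

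Fix $i<k$ and a permutation $\pi$ of $\mathbb Z_m$. Take the $m^d$ patterns with $z_l=c_l^T\theta$ for $l\ne k$ and $z_k=\pi(z_i)$. Their total contribution on $H$ vanishes in every block except $(i,k)$ and $(k,i)$. In block $(i,k)$ it is $m^d/(m-2)$ times the permutation matrix $\sum_je_je_{\pi(j)}^T$.

Now add an integer multiple of $\mathbf 1\mathbf 1^T$ to $W_{ik}$ to make it nonnegative. This does not change its action on $H$. The result has equal row and column sums, so by König's theorem it is a sum of permutation matrices. Concatenate the corresponding lists over all $i<k$. ∎

An algorithm *approximates $\mu_c$ within a factor $\theta$* if it always returns a number in $[\mu_c(W)/\theta,\ \mu_c(W)]$. The constant answer $\mu_G$, which is the eigenvalue test, has factor $\mu_L/\mu_G$.

**Corollary 1.** *(a) If $0<2\varepsilon<\mu_L-\mu_G$, it is NP-hard to distinguish $\mu_c(W)\le\mu_G+\varepsilon$ from $\mu_c(W)\ge\mu_L-\varepsilon$. Hence it is NP-hard to approximate $\mu_c$ within any fixed factor $1\le\theta<\mu_L/\mu_G$. For $m\ge3$, both statements also hold when the input is a list of patterns for Learning rule 1.*

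*(b) Suppose that $m\ge7$, or that $m\ge3$ and $g<g_m$. Then deciding whether a rational admissible matrix is GAS is coNP-hard, even when the origin is locally exponentially stable. If $m\ge7$ and $g\ge g_m$, the origin is also the only equilibrium of the hard instances.*

Proof: For (a), apply Theorem 3 to a matrix $W_0$ with $\mu_c(W_0)\le\mu_G+\varepsilon$. The entries of (10) are bounded and have a polynomially bounded common denominator, so Lemma 7 applies.

For (b), take $\mu$ from Proposition 2. Apply Theorem 3 with $W_0=W_*$ and $\varepsilon<\mu_L-\mu$. The matrix $\mu W$ is GAS exactly when the formula is unsatisfiable.

At an equilibrium, $s=(\mu W-(g/\alpha)I)y$. Lemma 3 then gives $\beta_m|y|^2\le(\mu-g/\alpha)|y|^2$. If $g\ge g_m$, then $\mu-g/\alpha<\beta_m$, so $y=0$. ∎

**Remark 2.** The obstacle is not only that Lyapunov functions are hard to find. Consider any sound method whose stability certificates have polynomial size and can be checked in polynomial time, and let $\varepsilon$ be as in (a). Unless NP = coNP, there are networks with $\mu_c\ge\mu_L-\varepsilon$ for which the method has no certificate even of $\mu_c>\mu_G+\varepsilon$. Otherwise Theorem 3 would give short proofs of unsatisfiability.

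Table 1 collects the results.

**Table 1.** Testing global stability of system (2).

| Parameters | Best polynomial-time factor, if P ≠ NP | Deciding GAS |
|---|---|---|
| $m=2$ | $1$ | given by the sign of $\mu_L-\mu_1$, when nonzero |
| $m\ge3$, $g\le2\alpha^2$ | $\dfrac{m+g/\alpha}{\beta_m+g/\alpha}$ | coNP-hard |
| $m\ge7$, or $m\ge3$ and $g<g_m$ | $\mu_L/\mu_G>1$ | coNP-hard |
| $3\le m\le6$, $g\ge g_m$ | $\mu_L/\mu_G\ge1$ | not settled here |

## 4 Numerical examples

The following values are evaluations of the formulas above. Minimizing $\chi$ gives $\beta_3\approx2.75$, $\beta_{100}\approx7.46$ and $\beta_{1000}\approx10.11$. We take $\alpha=1/54$, as in [3].

For $m=100$ and $g=\alpha^2$, we have $\mu_G\approx7.48$ and $\mu_L\approx100.02$. It is therefore NP-hard to tell whether a list of patterns gives a network that loses GAS below $\mu_1=7.5$ or one that keeps it up to $\mu_1=100$.

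Now take $g=97/54$, the gain used in the simulations of [3]. For $m=3$, Proposition 1 gives GAS for $\mu_1<2.78$. The bound in [3] is $2(1+\alpha)\approx2.04$, and $\mu_L\approx3.06$, so little room remains. For $m=1000$, we have $\mu_G<107.2$ and $\mu_L>1018$, so approximation within a factor 9 is NP-hard.

## 5 Conclusion

Under Assumptions 1–2, and unless P = NP, the best polynomial-time approximation factor for the global stability threshold is exactly $\mu_L/\mu_G$. The leading eigenvalue already attains it. The gap between the global and local conditions of [3] closes for $m=2$. For $m\ge7$, no efficient criterion can close it unless P = NP, whatever the fixed adaptation parameters.

These are worst-case statements, and they do not cover random lists of patterns. They concern the loss of GAS, which is necessary for lasting recall but does not imply that a stored pattern is recalled. We have not decided whether $\mu_G<\mu_L$ when $3\le m\le6$ and $g\ge g_m$.

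## Appendix A. Periodic solutions below the Hopf value

Let $m\ge7$ and $\omega_0^2=g/m-\alpha^2>0$. Write $\mu=m(1+\alpha+d)$, so that $d=0$ corresponds to $\mu_L$. System (6) is equivariant under permutations of the minicolumns, which act absolutely irreducibly on $H$. Its eigenvalues at the origin have real part $d/2$ for small $d$, and they equal $\pm\mathrm i\omega_0$ at $d=0$.

Let $\zeta=e^{2\pi\mathrm i/3}$ and $u=(1,\zeta,\zeta^2,0,\dots,0)$. Combine the cyclic shift of the first three coordinates with the appropriate phase shift by a third of a period. This symmetry fixes exactly the line $\mathbb Cu$. Theorem 1 thus gives a branch of periodic solutions, of frequency $\omega\to\omega_0$, whose first Fourier coefficients lie on that line.

Put $v=my$. With products taken coordinatewise,

$$s=\Pi\log(\mathbf 1+v)=v-\mathcal N,\qquad\mathcal N=\Pi(v^2/2-v^3/3+\cdots).$$

Eliminate $a$ from (6). The $k$th Fourier coefficients satisfy

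$$\big(p^2+\omega_0^2-d(p+\alpha)\big)v_k=(p+1)(p+\alpha)\mathcal N_k,\qquad p=\mathrm ik\omega. \tag{13}$$

For $k\ne\pm1$ this reads $v_k=c_k\mathcal N_k$, where the $c_k$ are uniformly bounded near the bifurcation. In particular,

$$c_0\to\frac\alpha{\omega_0^2},\qquad c_2\to-\frac{(1+2\mathrm i\omega_0)(\alpha+2\mathrm i\omega_0)}{3\omega_0^2}.$$

Use the algebra norm $\|v\|_*=\sum_k|v_k|$. It tends to zero along the branch, because $v\to0$ in $C^1$. The modes $k\ne\pm1$ have total norm $O(\|v\|_*^2)$. After a time shift we therefore have $v_1=\epsilon u$ with $\epsilon>0$, and $\|v\|_*=O(\epsilon)$. Consequently,

$$v_0=\epsilon^2c_0\Big(u\bar u-\frac3m\mathbf 1\Big)+O(\epsilon^3),\qquad v_2=\tfrac12\epsilon^2c_2u^2+O(\epsilon^3),$$

$$\mathcal N_1=\Pi(v_0v_1+v_2\bar v_1-v_1^2\bar v_1)+O(\epsilon^4)=\epsilon^3\Big[c_0\Big(1-\frac3m\Big)+\frac{c_2}2-1\Big]u+O(\epsilon^4).$$

Let $J=(1+\mathrm i\omega_0)(\alpha+\mathrm i\omega_0)$. Then

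$$\operatorname{Im}J=\omega_0(1+\alpha),\qquad\operatorname{Im}(Jc_2)\to\omega_0(1+\alpha)(2-\alpha/\omega_0^2).$$

The imaginary part of the first coordinate of (13), for $k=1$, now gives

$$d=-\frac{\alpha(1+\alpha)}{\omega_0^2}\Big(\frac12-\frac3m\Big)\epsilon^2+o(\epsilon^2).$$

For $m\ge7$ this is negative near the bifurcation. By continuity, the branch covers an interval of values $\mu<\mu_L$. ∎

## Appendix B. Proof of Lemma 6

Choose a positive integer $D$ such that $\tau=2^{-D}$ satisfies $1440\tau\le\rho$, and apply Theorem 2. Constants in $O(\cdot)$ depend only on $\rho$.

**Step 1: an inequality for labelings.** For $b\in\mathbb R^R$, let $(\pi b)(j)=\sum_{\pi(i)=j}b(i)$. For a family $b=(b_v)_{v\in V}$, put

$$\Delta(b)=\mathbb E_{e=\{v,w\}}|\pi_{ev}b_v-\pi_{ew}b_w|^2.$$

All expectations are uniform. We claim that if the formula is unsatisfiable and $\|b_v\|_1\le3$ for all $v$, then

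$$\mathbb E_v|b_v|^2\le18\tau+\Delta(b). \tag{14}$$

Expanding the square and using property 3 gives $\mathbb E_{e\ni v}|\pi_{ev}b_v|^2\ge|b_v|^2-9\tau$. By regularity of the graph,

$$\mathbb E_v\mathbb E_{e\ni v}|\pi_{ev}b_v|^2=\mathbb E_e(\pi_{ev}b_v)^T(\pi_{ew}b_w)+\tfrac12\Delta(b).$$

Label the vertices independently, giving $v$ the label $i$ with probability at least $|b_v(i)|/3$. Then $e$ is satisfied with probability at least $\frac19(\pi_{ev}b_v)^T(\pi_{ew}b_w)$. By property 2, the first term on the right is at most $9\tau$. This proves (14).

**Step 2: the quadratic form.** Let $\Omega=[R]^D$ and $M=2^D|\Omega|2^{|\Omega|}$. For a tuple $\mathbf h=(h_1,\dots,h_D)$ of maps $[R]\to\{\pm1\}$, define the *box*

$$A_{\mathbf h}=\prod_{l=1}^Dh_l^{-1}(1)\subset\Omega.$$

Let $\mathcal A$ be a list with one *auxiliary* entry for every subset of $\Omega$, and $M$ further entries $A_{\mathbf h}$ for every $\mathbf h$. The coordinates of $x$ are $x(\mathbf v,A)$, where $\mathbf v\in V^D$ and $A$ runs through this list. Their number is polynomial in the size of the formula.

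Let $\nu_{\mathbf v}$ be the signed measure on $\Omega$ whose point masses are the auxiliary coordinates $x(\mathbf v,\{\mathbf i\})$. For $T\subset[D]$, put

$$\xi_T(\mathbf v,\mathbf h)=\sum_{\mathbf i\in\Omega}\nu_{\mathbf v}(\mathbf i)\prod_{l\in T}h_l(i_l).$$

For $l\in T$, group the terms by the value of $i_l$. This gives $\xi_T=\sum_jh_l(j)b_{T,l}(j)$, where $b_{T,l}$ does not depend on $h_l$ and $\|b_{T,l}\|_1\le\|\nu_{\mathbf v}\|_1$. Let $\Delta_{T,l}$ be the value of $\Delta$ on the family $v_l\mapsto b_{T,l}$, with all other variables fixed.

Write $\mathbb E$ for expectation over $(\mathbf v,\mathbf h)$, and $\mathbb E_l$ for expectation over $(v_l,h_l)$ alone. Define

$$Q(x)=\sum_{\mathbf v,A}\big(x(\mathbf v,A)-\nu_{\mathbf v}(A)\big)^2+|V|^D\sum_T\Big[\sum_{l\notin T}\mathbb E(\xi_T-\mathbb E_l\xi_T)^2+\sum_{l\in T}\mathbb E\Delta_{T,l}\Big].$$

This is a positive semidefinite quadratic form. It is computable in polynomial time, and its coefficients have a polynomially bounded common denominator. Since $|\xi_T|\le\|\nu_{\mathbf v}\|_1$ and $\Delta(b)\le4\mathbb E_v\|b_v\|_1^2$, we have $Q(x)=O(|x|^2)$.

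Suppose a labeling $\ell$ satisfies every edge. Let $x(\mathbf v,A)$ be the indicator of the event $(\ell(v_1),\dots,\ell(v_D))\in A$. Then $\nu_{\mathbf v}$ is a point mass and $\xi_T=\prod_{l\in T}h_l(\ell(v_l))$. Also $b_{T,l}=\pm e_{\ell(v_l)}$, with a sign that does not depend on $v_l$. Hence $Q(x)=0$, which gives (i).

From now on the formula is unsatisfiable.

**Step 3: vectors that come from bounded measures.** Suppose first that

$$x(\mathbf v,A)=\nu_{\mathbf v}(A)\quad\text{and}\quad\|\nu_{\mathbf v}\|_1\le3\qquad\text{for all }\mathbf v,A. \tag{15}$$

Then $|\xi_T|\le3$. Put $\bar Q=Q(x)/|V|^D$.

Let $l\in T'\setminus T$. By (14),

$$\mathbb E_l\xi_{T'}^2=\mathbb E_{v_l}|b_{T',l}|^2\le18\tau+\Delta_{T',l}.$$

Also $\xi_T^2\le2(\mathbb E_l\xi_T)^2+2(\xi_T-\mathbb E_l\xi_T)^2$. Multiply this by $\xi_{T'}^2$ and average, first over $(v_l,h_l)$. We obtain

$$\mathbb E\,\xi_T^2\xi_{T'}^2\le36\tau\,\mathbb E\xi_T^2+18\bar Q. \tag{16}$$

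For any two distinct sets, (16) applies in at least one order. So $S=\sum_T\xi_T^2$ satisfies

$$\mathbb ES^2\le(9+72\tau2^D)\,\mathbb ES+O(\bar Q)=81\,\mathbb ES+O(\bar Q).$$

A box coordinate equals $X=\nu_{\mathbf v}(A_{\mathbf h})=2^{-D}\sum_T\xi_T$. Replacing $h_l$ by $-h_l$ changes the sign of those $\xi_T$ with $l\in T$, and it leaves $S$ unchanged. By Parseval's identity, the sum of $X^2$ over the $2^D$ sign choices is $\tau S$. The corresponding sum of $X^4$ is therefore at most $\tau^2S^2$. Thus

$$\mathbb EX^2=\tau^2\,\mathbb ES,\qquad\mathbb EX^4\le\tau^3\,\mathbb ES^2\le81\tau\,\mathbb EX^2+O(\bar Q).$$

So the box coordinates contribute at most $81\tau|x|^2+O(Q(x))$ to $\|x\|_4^4$.

For the auxiliary coordinates,

$$\sum_{A\subset\Omega}\nu_{\mathbf v}(A)^4\le9\cdot2^{|\Omega|}|\Omega|\sum_{\mathbf i}\nu_{\mathbf v}(\mathbf i)^2=9\tau M\sum_{\mathbf i}\nu_{\mathbf v}(\mathbf i)^2.$$

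Every singleton is a box and so is listed at least $M$ times. The auxiliary coordinates therefore contribute at most $9\tau|x|^2$. Altogether, (15) implies

$$\|x\|_4^4\le90\tau|x|^2+O(Q(x)). \tag{17}$$

**Step 4: general vectors.** Let all coordinates of $x$ lie in $[-1,1]$. Define $x'(\mathbf v,A)=\nu_{\mathbf v}(A)$ if $\|\nu_{\mathbf v}\|_1\le3$, and $x'(\mathbf v,A)=0$ otherwise. Then $x'$, with its own measures, satisfies (15). Also $\|x-x'\|_\infty\le4$.

If $\|\nu_{\mathbf v}\|_1>3$, some set $A$ has $|\nu_{\mathbf v}(A)|>3/2$. Such a tuple $\mathbf v$ contributes at least $1/4$ to the first sum in $Q(x)$, and at most $|\mathcal A|$ to $|x-x'|^2$. Every other tuple contributes the same amount to both. Hence $|x-x'|^2=O(Q(x))$, and

$$Q(x')\le2Q(x)+2Q(x-x')=O(Q(x)).$$

Applying (17) to $x'$ gives

$$\|x\|_4^4\le8\|x'\|_4^4+128|x-x'|^2\le1440\tau|x|^2+O(Q(x)).$$

So a fixed large integer multiple $B'$ of the matrix of $Q$ satisfies (i) and (ii).

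**Step 5: singularity.** Choose a positive integer $t$ with $\rho(1+t^2)>2$. Let $w=(1,1/t,\dots,1/t)$, with $t^4$ entries after the first, and let $P_0$ be the orthogonal projection onto $w^\perp$.

On the compact set $\|x\|_\infty=1$, the form $x^TP_0x$ vanishes only at $\pm w$. At those two points $\|x\|_4^4=2<\rho|x|^2$. Hence a large integer multiple $B_0$ of $P_0$ satisfies the inequality in (ii) on this set, and by scaling on the whole cube.

The direct sum $B=B'\oplus B_0$ is singular and satisfies (ii). It also satisfies (i), with the kernel vector extended by zeros. ∎

## References

[1] A. Lansner, P. Marklund, S. Sikström and L.-G. Nilsson, Reactivation in working memory: an attractor network model of free recall, *PLoS ONE*, 8: e73776, 2013.

[2] G. Villani, M. Jafarian, A. Lansner and K. H. Johansson, Analysis of free recall dynamics of an abstract working memory model, *American Control Conference*, 2020. arXiv:1910.11742.

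[3] T. Li, Z. Liu, L. Liu and X. Hu, Steady state behavior of the free recall dynamics of working memory, arXiv:2209.11014, 2022.

[4] T. Wang, Sharp spectral thresholds for logit fixed points, arXiv:2605.15651, 2026.

[5] A. A. Ahmadi, On the difficulty of deciding asymptotic stability of cubic homogeneous vector fields, *American Control Conference*, 2012.

[6] V. D. Blondel, O. Bournez, P. Koiran and J. N. Tsitsiklis, The stability of saturated linear dynamical systems is undecidable, *Journal of Computer and System Sciences*, 62, 2001.

[7] M. Fu, The real structured singular value is hardly approximable, *IEEE Transactions on Automatic Control*, 42, 1997.

[8] A. Sly, Computational transition at the uniqueness threshold, *FOCS*, 2010.

[9] A. Galanis, A. Kalavasis and A. V. Kandiros, On sampling from Ising models with spectral constraints, arXiv:2407.07645, 2024.

[10] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, *STOC*, 2008.

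[11] J. Briët, O. Regev and R. Saket, Tight hardness of the non-commutative Grothendieck problem, *FOCS*, 2015. arXiv:1412.4413.

[12] V. Guruswami, P. Raghavendra, R. Saket and Y. Wu, Bypassing UGC from some optimal geometric inapproximability results, *SODA*, 2012.

[13] S. Khot, Hardness results for coloring 3-colorable 3-uniform hypergraphs, *FOCS*, 2002.

[14] M. Bellare and P. Rogaway, The complexity of approximating a nonlinear program, *Mathematical Programming*, 69, 1995.

[15] A. Brieden, Geometric optimization problems likely not contained in APX, *Discrete & Computational Geometry*, 28, 2002.

[16] H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM Journal on Discrete Mathematics*, 3, 1990.

[17] P. Cuff, J. Ding, O. Louidor, E. Lubetzky, Y. Peres and A. Sly, Glauber dynamics for the mean-field Potts model, *Journal of Statistical Physics*, 149, 2012.

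[18] M. Golubitsky and I. Stewart, Hopf bifurcation in the presence of symmetry, *Archive for Rational Mechanics and Analysis*, 87, 1985.
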